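# False Positive Probabilities for the Sequential Detection of Slope Changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the probability that the pseudo-sequential score procedure of Fang and Siegmund, run with threshold $b$, reports a change of slope when there is none. We prove a Poisson approximation with relative error $O(1/b)$, uniformly over arbitrarily long samples, short or long minimum lags, and continuous or discrete candidate change-points. This establishes their approximation and the extension they conjectured. In their asymptotic regime we also compute the term of order $1/b$, so the rate is exact. For a fixed lag the false alarm rate contains a factor $\log b$, and it is asymptotically halved when change-points are restricted to the integers.

## 1. Introduction.

We consider false detections in the broken line model
$$Y_u=\rho Y_{u-1}+\alpha_0+\alpha_1u+\xi(u-t)^++\epsilon_u,\qquad u=1,\dots,m.\tag{1}$$
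The errors are independent standard normal, $\alpha_0$ and $\alpha_1$ are unknown, and $\rho$ is known until Section 4. Let $Z(t,T)$ be the standardized score statistic for $\xi=0$, computed for the knot $t$ from the first $T$ observations. The segmentation procedure Seq of Fang and Siegmund (2020) increases $T$ until some $|Z(t,T)|$ reaches $b$. When $\xi=0$ its error probability is
$$Q=\mathbb P\{\max|Z(t,T)|\ge b\}.$$
The maximum is over *admissible* pairs: integers $T\le m$ and knots $t=m_0+i\delta\le T-n_0$, $i=0,1,\dots$. Here $m_0,n_0\ge2$ are integers, and $\delta=0$ means that $t$ varies continuously.

With time measured in sampling intervals, Theorem 1 of Fang and Siegmund states that
$$Q\sim(2/\pi)^{1/2}b^2\varphi(b)\iint\lambda^{1/2}\beta\,\nu[b(2\beta)^{1/2}]\,dt\,dT,\tag{2}$$
where $\lambda,\beta,\nu$ are defined below. In these units their hypotheses are that $m_0$ and $n_0$ have order $b^2$, that $\delta=o(b)$, and that $m$ is small enough for $Q\to0$. They sketch an argument, and they conjecture a Poisson form of (2) for larger $m$. Their applications typically take $m_0=n_0=5$, a case the hypotheses do not cover.

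For a single $T$ the problem was analyzed by Davies (1987) and by Knowles and Siegmund (1989). For jumps in level, see Siegmund and Venkatraman (1995), Siegmund and Yakir (2000), and Fang, Li and Siegmund (2020). First order asymptotics for locally stationary fields are developed by Piterbarg (1996) and by Chan and Lai (2006), and Jarušková (2011) applies such theory to trimmed statistics for a transient linear change. Cao, Xie and Gebraeel (2015) approximate the run length of a window limited slope detector with known baselines as the number of sensors grows. We know of no earlier error rate for $Q$, or asymptotic evaluation of $Q$ at a fixed lag.

Section 2 contains basic calculations. Section 3 gives the uniform approximation and its second order term, and Section 4 treats the time to a false alarm. The local estimates are proved in the appendices.

## 2. Basic Calculations.

Throughout, $\xi=0$ and $\bar\Phi=1-\Phi$. The positive constants $c,C$, and those implied by $O(\cdot)$ and $\asymp$, depend at most on the number $K$ of Section 3.

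We first express $Z$ through the recursive residuals of Brown, Durbin and Evans (1975). Put $c_u=[(u-2)(u-1)u(u+1)]^{-1/2}$.

**Proposition 1.** There are independent standard normal variables $w_3,w_4,\dots$ such that, after a relabeling of the knots,
$$Z(t,T)=\frac{V(t,T)}{\sigma(t,T)},\qquad V(t,T)=\sum_{3\le u\le T}c_u(u-t)^+w_u,\qquad\sigma^2=\operatorname{Var}V.\tag{3}$$
The relabeling fixes the integers. Its derivative lies in $[1/3,3]$ and is $1+O(1/t)$.

*Proof.* Let $r_u(j)$ equal $2c_u(u+1-3j)$ for $j<u$, $c_u(u-1)(u-2)$ for $j=u$, and $0$ for $j>u$. This is a unit vector, orthogonal to linear functions, and linear on $j<u$. Hence $r_3,\dots,r_T$ is an orthonormal basis of the residual space. Put $w_u=\langle r_u,\epsilon\rangle$.

For an integer $k$ we have $\langle r_u,(\cdot-k)^+\rangle=k(k-1)c_u(u-k)^+$. Linear interpolation in the knot shows that $k+f$, $0<f<1$, yields (3) with the label $k+f(k+1)/(k-1+2f)$. ∎

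We use the new labels from now on; admissibility is unaffected. For $\delta>0$, let $t^+$ be the knot after $t$, let $\delta_t=t^+-t\asymp\delta$, and let $t_T$ be the last knot admissible with $T$. Write $Z(t,T)=\langle e(t,T),w\rangle$, where $e(t,T)$ is a unit vector with nonnegative entries. Define
$$d=T-t,\qquad\ell=td/T,\qquad\lambda=\|\partial e/\partial t\|^2,\qquad\beta=\log\frac{\sigma(t,T+1)}{\sigma(t,T)},$$
and let $\theta$ be the angle between $e(t,T)$ and $e(t^+,T)$.

For local calculations fix $(t,T)$ with $t,d\ge2$, and put
$$z_s=\frac{T(s-t)}{sd},\qquad\omega_u=\frac{Tt}{d}u^2c_u^2,\qquad\text{so that}\qquad\frac{\omega_u}{z_u-z_{u-1}}=\frac{u^2}{(u-2)(u+1)}\in[1,9/4].\tag{4}$$
Then $z_t=0$ and $z_T=1$. With $a=z_s$ we have $Z(s,T')=V_a(T')/\sigma_a(T')$, where
$$V_a(T')=\sum_{u\le T'}(z_u-a)^+\omega_u^{1/2}w_u,\qquad\sigma_a^2(T')=\operatorname{Var}V_a(T').$$

**Proposition 2.** (a) We have $\lambda^{1/2}\asymp1/\ell$ and $\beta\asymp\omega_T\asymp t/(Td)$. More precisely,
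$$\lambda^{1/2}=\frac{\sqrt3}{2\ell}[1+O(1/\ell)],\qquad\beta=\frac{3t}{2Td}[1+O(1/\ell)].\tag{5}$$

(b) On $0\le a\le1/40$, $\sigma_a(T)\asymp1$ and $\sigma_a(T)-ca^2$ is convex.

(c) If $0<a=z_s\le1/40$, then $e(s,T)=e_1\cos\vartheta+e_2\sin\vartheta$, with $e_1=e(t,T)$ and $e_2$ orthonormal. Here $\vartheta\asymp a$ and $\vartheta=(\sqrt3/2)a[1+O(a+1/\ell)]$. Moreover $e_2(u)=\omega_u^{1/2}f(z_u)$ for $t<u\le T$, where $f$ is bounded, and on $[a,1]$ is affine and equal to $3z-2+O(a+1/\ell)$.

(d) If $s\ge t$ and $r=\|e(s,T')-e(t,T)\|\le c$, then $z_s+|z_{T'}-1|\le Cr$.

*Proof.* Let $\omega$ be the measure with masses $\omega_u$ at $z_u$, $u>t$. By concavity, $z_{s+1}-z_s\le z_{t+1}\le2/3$ for $s\ge t$. So (4) gives
$$\omega(0,1]\le C,\qquad\omega[1/20,4/5]\ge1/20,\qquad\omega[9/10,1]\ge1/10.$$
Consequently, for $a\le1/40$, the moments $M_k=\int_{(a,1]}(z-a)^kd\omega$, $k\le2$, and $\Gamma=M_0M_2-M_1^2$ are all $\asymp1$. At $a=0$, Riemann sums give $M_k=1/(k+1)+O(1/\ell)$, while
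$$\lambda=\Gamma/(\ell M_2)^2,\qquad e^{2\beta}=1+\omega_{T+1}z_{T+1}^2/M_2.$$
This proves (a). The function $\sigma_a(T)$ is convex, and off the atoms its second derivative is $\Gamma/M_2^{3/2}$. This proves (b).

For (c), write $(z-a)^+=z-a\chi$ with $\chi=\min(z/a,1)$. Let $\chi^\perp$ be the part of $\chi$ orthogonal to $z$ in $L^2((0,1],\omega)$. Then $\|\chi^\perp\|\asymp1$, $f=-\chi^\perp/\|\chi^\perp\|$ and $\sin\vartheta=a\|\chi^\perp\|/\sigma_a(T)$. The same Riemann sums give the expansions.

In (d), the functions $z1\{z\le1\}$ and $k(z-z_s)^+1\{z\le z_{T'}\}$ are within $Cr$ in $L^2(\omega)$ for some $k$. They are therefore within $Cr$ at an atom in $[1/20,4/5]$ and at an atom in $[9/10,1]$. This forces $z_{T'}\ge9/10$ and $|k-1|+z_s\le Cr$. Between $1$ and $z_{T'}$ one function vanishes and the other exceeds $1/2$, so $|z_{T'}-1|\le Cr^2$. ∎

Next let $S_j$ be a standard normal random walk, and let $A_k(\mu)=\{S_j<\mu j,\ 1\le j\le k\}$. By the Sparre Andersen–Spitzer formula (Siegmund 1985, Chapter VIII),
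$$q(\mu):=\mathbb P A_\infty(\mu)=\exp\Big\{-\sum_{j\ge1}j^{-1}\bar\Phi(\mu\sqrt j)\Big\}.$$
Siegmund's function $\nu$ is given by $q(\mu)^2=2\mu^2\nu(2\mu)$, and $\nu(0+)=1$. Hence $q(\mu)\asymp\min(\mu,1)$.

We shall use the theorem of Pitt (1982): for a normal vector with nonnegative covariances, an increasing event and a decreasing event are nonpositively correlated.

**Proposition 3.** (a) $q(\mu)/\mu$ is decreasing.

(b) For $k\ge0$, $\mathbb PA_k(\mu)\le q(\mu)/(1-e^{-\mu^2(k+1)/2})$ and $\mathbb PA_k(\mu)\le C[q(\mu)+(k+1)^{-1/2}]$.

(c) For $n>0$, $0<\varepsilon\le1$ and $\tau=\min\{j:|S_j|>\varepsilon\mu n\}$,
$$\mathbb P\{\tau\le n,\ A_\tau(2\mu)\}\le10q(\mu)\,e^{-\varepsilon^2\mu^2n/2}/(1-e^{-6\varepsilon\mu^2n}).$$

*Proof.* (a) Comparison with an integral gives $\mu q'/q=\sum_j\mu j^{-1/2}\varphi(\mu\sqrt j)\le1$.

(b) The event that $S_j\ge\mu j$ for some $j>k$ is increasing. The martingale $\exp(\mu S_j-\mu^2j/2)$ bounds its probability by $e^{-\mu^2(k+1)/2}$, so Pitt's theorem gives the first inequality. For the second, replace $\mu$ by $\mu+(k+1)^{-1/2}$.

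(c) Change the drift to $\pm\varepsilon\mu$ according to the sign of $S_\tau$. On the event in question the likelihood ratio is at most $e^{-\varepsilon^2\mu^2n/2}$, and $4\mu\tau-S_\tau\ge\varepsilon\mu n$. Under either new drift, the walk then stays below the line $4\mu j$ forever with probability at least $1-e^{-6\varepsilon\mu^2n}$. The total probability of staying below that line is at most $q(5\mu)\le5q(\mu)$. ∎

Weighted walks reduce to unweighted ones through summation by parts. If $k_i>0$ and $\log(k_{i+1}/k_i)=O(1/d)$ for $i<j\le d$, then
$$\sum_{i\le j}k_i(S_i-S_{i-1})=k_j\Big[S_j+O\big(jd^{-1}\max_{i<j}|S_i|\big)\Big].\tag{6}$$

Finally we decompose according to the last exceedance, in the tradition of Woodroofe (1976) and Siegmund (1988). Let $\delta>0$, let $\mathcal I\subset[m_0+n_0,m]$ be an interval of integers, and let $Q(\mathcal I)$ denote $Q$ with $T$ restricted to $\mathcal I$. Put $I(t)=\{T\in\mathcal I:T\ge t^++n_0\}$ and
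$$D=\{Z(t,T)\ge b>Z(t^+,T)\},\qquad M=\{Z(t,T')<Z(t,T)\text{ for all }T'\in I(t)\setminus\{T\}\},$$
$$\pi_T=\mathbb P\{Z(t_T,T)\ge b,\ Z(t_T,T')<b\text{ for all }T'>T\text{ in }\mathcal I\}.$$
Given $Z(t,T)=x$, let $p^-(x)$ be the probability that $Z(t,T')<x$ for all $T'<T$ in $I(t)$. Let $p^+(x)$ be the corresponding probability for all $T'>T$ in $\mathcal I$.

**Proposition 4.** For every $b>0$,
$$Q(\mathcal I)\le2\sum_{T\in\mathcal I}\Big[\pi_T+\sum_{t<t_T}\mathbb P(D\cap M)\Big],\tag{7}$$
$$\mathbb P(D\cap M)\le\int_b^\infty\varphi(x)\,\Phi\Big(\frac{b-x\cos\theta}{\sin\theta}\Big)p^-(x)p^+(x)\,dx.\tag{8}$$

*Proof.* Take the largest knot $t$ at which some $Z(t,T)\ge b$. If such a $T$ lies in $I(t)$, then $D\cap M$ holds at the maximizer over $I(t)$. Otherwise the largest such $T$ has $t_T=t$, and the event defining $\pi_T$ holds. By symmetry this gives (7).

For (8), condition on $Z(t,T)=x$. The $w_u$ with $u>T$ contribute the independent factor $p^+(x)$. The variables $V(t,u)$, $u<T$, form a sampled Brownian bridge, which has nonnegative covariances. With $f_u=(u-t^+)^+/(u-t)$, which is nondecreasing,
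$$V(t^+,T)=f_TV(t,T)-\sum_{t<u<T}(f_{u+1}-f_u)V(t,u).$$
Thus $\{Z(t^+,T)<b\}$ is increasing in the bridge, while the event defining $p^-$ is decreasing. Apply Pitt's theorem. ∎

## 3. False Positives in Segmentation.

Put $\mu=b(\beta/2)^{1/2}$ and
$$\kappa=\kappa(t,T)=b^2\beta\,\nu[b(2\beta)^{1/2}]=q(\mu)^2,\qquad G=\mathbb P(D)=\frac1\pi\int_0^{\theta/2}e^{-b^2/(2\cos^2v)}dv.$$
The last expression is the classical bivariate normal formula of Owen (1956). Define
$$\Lambda=2\sum_T\sum_{t<t_T}G\kappa\quad(\delta>0),\qquad\Lambda=(2/\pi)^{1/2}\varphi(b)\sum_T\int_{m_0}^{T-n_0}\lambda^{1/2}\kappa\,dt\quad(\delta=0),$$
where $m_0+n_0\le T\le m$. Let $N=m-m_0-n_0$ and $n_*=\max(n_0,b^2)$.

**Theorem 1.** Fix $K\ge1$ and assume
$$n_0\le Km_0,\qquad n_*\le KN,\qquad0\le\delta\le K\max(1,n_0/b).\tag{9}$$
There is a constant $C$, depending only on $K$, such that for $b\ge C$,
$$\big|Q-(1-e^{-\Lambda})\big|\le\frac Cb\,(1-e^{-\Lambda}).$$

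*Proof.* We may assume $\delta>0$. Indeed $Q$ and $\Lambda$ converge to their values at $\delta=0$ along $\delta=2^{-k}$, since the maximum of $|Z|$ has no atom at $b$.

*Orders of magnitude.* Put $B=b(t/T)^{1/2}$. By (9), $t$ and $d$ change by bounded factors between consecutive admissible knots, so sums over knots are comparable with integrals. Proposition 2 gives
$$\theta\asymp\delta_t/\ell,\qquad G\asymp\varphi(b)\min(\theta,1/b),\qquad\kappa\asymp\min(1,B^2/d)\le\min(1,b^2/\ell).$$
Put $L_0=\log(1+b^2/n_0)$. Then for each $T$,
$$\sum_{t<t_T}\delta_t\kappa/\ell\le CL_0,\qquad\text{and}\qquad\Lambda\asymp\varphi(b)NL_0\ge c\,\varphi(b)Nb^2/n_*.\tag{10}$$
The upper bounds follow from $\ell\asymp\min(t,d)\ge n_0/K$. For the lower bound retain only $T\ge m-N/2$ and $\max(n_0,b)\le d\le n_0+n_*/(4K)$. In that range $t\ge cd$ and $b\theta\le C$.

For $t\ge T/2$ we have $1/B\le C/b$. For $t<T/2$ we have $\ell\asymp t$ and $d\asymp T$, so
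$$\sum_{t<T/2}G\kappa/B\le C\varphi(b)\int_0^b\min(1,B^2/T)B^{-2}dB\le C\varphi(b)\min(T^{-1/2},b/T).$$
Writing $\Lambda(\mathcal I)$ for the part of $\Lambda$ with $T\in\mathcal I$, we obtain
$$\sum_{T\in\mathcal I}\sum_{t<t_T}G\kappa/B\le C\Lambda(\mathcal I)/b+C\varphi(b)\,b\,(1+|\mathcal I|/n_*).\tag{11}$$

The following two estimates are proved in Appendices A and B.

**Lemma A.** $Q(\mathcal I)\le(1+C/b)\Lambda(\mathcal I)+C\varphi(b)\,b\,[\,|\mathcal I|/n_*+\log(2+N/n_*)]$.

**Lemma B.** There are a constant $r_0\in(0,1)$ and events $E(t,T)\subset\{Z(t,T)\ge b\}$, $t<t_T$, with the following properties. The events of two distinct pairs are disjoint whenever their vectors $e$ are within distance $r_0$. Moreover
$$\mathbb PE(t,T)\ge G\kappa\,(1-C/B-C\psi),\qquad\psi=\frac{\ell^{-1/2}}{1+b^2(\lfloor t\rfloor+1-t+\delta_t)^2/\ell}.$$

*Lower bound.* For each integer $k$, with $\ell$ on the right evaluated at $k$,
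$$\sum_{k\le t<k+1}\delta_t\psi\le C\int_{\mathbb R}\frac{\ell^{-1/2}}{1+b^2s^2/\ell}\,ds\le C/b.$$
With (10) and (11), this shows that $2\sum\mathbb PE(t,T)\ge(1-C/b)\Lambda$.

Cut $[m_0,m]$ at the points $m_0+iH$, where $H=\lceil b^2n_*\rceil$. Keep only pairs with $t$ and $T$ in the same closed block. If $T$ is at distance $j$ beyond the preceding interior cut, the omitted terms of $\Lambda$ total at most $C\varphi(b)b^2/\max(j,n_0)$, because $G\kappa\le C\varphi(b)b^2\delta_t/d^2$. The entire omission is therefore at most
$$C\varphi(b)b^2(N/H)\log b\le C\Lambda/b.$$

Let $W$ count the events $E(t,T)$ that occur in a given block, together with their counterparts for $-w$. By Proposition 2(a), within the block,
$$\|e(s,T')-e(t,T)\|\le C|s-t|/n_0+C(|T'-T|/n_0)^{1/2}.$$
Since $H/n_0\le2b^4$, the vectors $\pm e$ can be covered by $b^Cr^{-3}$ balls of radius $r\le1$. Vectors of opposite sign are at least $\sqrt2$ apart, so Lemma B gives $W\le b^C$.

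If $W\ge2$, then $\langle e+e',w\rangle\ge2b$ for two signed vectors with $\|e+e'\|^2\le4-r_0^2$. Dudley's bound gives $C(\log b)^{1/2}$ for the expected supremum over such pairs. The Borell–TIS inequality (for both results see Adler and Taylor 2007, Theorems 1.3.3 and 2.1.1) then gives
$$\mathbb P\{W\ge2\}\le\exp\Big\{-\frac{[2b-C(\log b)^{1/2}]^2}{2(4-r_0^2)}\Big\}.$$
Hence
$$\mathbb P\{W\ge1\}\ge\mathbb EW-e^{-cb^2}\varphi(b).\tag{12}$$
There are at most $CN/n_*$ blocks, and by (3) the fields $Z$ in different blocks are independent. Therefore
$$1-Q\le\exp[-(1-C/b)\Lambda].\tag{13}$$

*Upper bound.* If $\Lambda>b$, the bound $Q\le1$ suffices. Otherwise (10) gives $\log(2+N/n_*)\le Cb^2$. Divide the values of $T$ into at most $1+N/H$ intervals $\mathcal I_i$, each with at most $H$ elements. Lemma A and (10) yield
$$\sum_iQ(\mathcal I_i)\le(1+C/b)\Lambda,\qquad Q(\mathcal I_i)\le Cb^5\varphi(b).$$
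Symmetric convex sets are nonnegatively correlated under a centered Gaussian law (Royen 2014). Thus
$$1-Q\ge\prod_i[1-Q(\mathcal I_i)]\ge\exp[-(1+C/b)\Lambda]\qquad(\Lambda\le b).\tag{14}$$
The theorem follows from (13), (14) and the concavity of $1-e^{-x}$. ∎

**Remarks.** (i) Suppose $m_0,n_0\asymp b^2$ and $\delta=o(b)$, with $N\ge b^2/K$. By Proposition 2, $\Lambda$ equals the right side of (2), with the leading terms of (5), times $1+O(b^{-1}+\delta^2/b^2)$. So Theorem 1 proves (2) when its right side tends to zero. It also proves the Poisson approximation conjectured in Remark (iii) of Fang and Siegmund, with relative rather than absolute error and with no upper limit on $m$.

(ii) Condition (9) allows $m_0=n_0=5$ with $\delta=0$ or $1$. It also allows $n_0/b^2\to\infty$, where monitoring is effectively continuous, and every intermediate lag.

In the regime of (2) we can identify the leading error.

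**Theorem 2.** If $\delta=0$ and $m_0,n_0,N\in[b^2/K,Kb^2]$, then as $b\to\infty$,
$$Q=\Lambda+\frac{\varphi(b)}b\sum_{T=m_0+n_0}^m[\kappa(m_0,T)+\kappa(T-n_0,T)]+O\big(\varphi(b)(\log b)^{12}\big).$$

The proof is in Appendix C. Here $\Lambda\asymp b^2\varphi(b)$, while the second term is $\asymp b\varphi(b)$. Thus (2) understates $Q$ by a relative amount of exact order $1/b$, and the rate in Theorem 1 cannot be improved. The corrected formula has relative error $O(b^{-2}(\log b)^{12})$.

## 4. Sequential Detection.

We now hold $m_0,n_0,\delta$ fixed, as in applications. Let $\mathcal N$ be the first $T$ at which $\max_t|Z(t,T)|\ge b$. Put $k=2$ if $\delta=0$ and $k=1$ if $\delta>0$, and let
$$\gamma=\frac{\sqrt3\,k}{2\pi}\,e^{-b^2/2}\log b.$$

**Corollary.** (a) As $b\to\infty$, uniformly in $m\ge b^2$, $\Lambda=m\gamma[1+O(1/\log b)]$.

(b) The variable $\gamma\mathcal N$ is asymptotically standard exponential, and $\mathbb E\mathcal N=\gamma^{-1}[1+O(1/\log b)]$.

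(c) As $m\to\infty$,
$$\mathbb P\Big\{\tfrac12\max Z^2(t,T)\le\log m+\log\log\log m+\log\frac{\sqrt3\,k}{4\pi}+x\Big\}\to\exp(-e^{-x}).$$

*Proof.* Fix $T$ and measure contributions to $\Lambda$ in units of $e^{-b^2/2}$. By the orders of magnitude in Section 3, knots with $t<T/2$ contribute $O(\log(2+b^2/T))$. Among the other knots, those with $d>b^2$ contribute $O(1)$. If $\delta>0$, so do those with $d<b$, since $G\le\varphi(b)/b$.

For the remaining knots, $\kappa=1-O(d/b^2)$ and $1/\ell=1/d+O(1/T)$. For $\delta>0$ we also have $2G=\pi^{-1}e^{-b^2/2}\theta[1+O(b^2/d^2)]$. By Proposition 2 these knots contribute
$$\frac{\sqrt3}{2\pi}\log^+\frac{\min(b^2,T)}{b^{2-k}}+O(1).$$
Since $\sum_{T\le m}\log(2+b^2/T)=O(m)$, this proves (a).

The limit laws follow from (a) and Theorem 1. For the mean, sum $\mathbb P\{\mathcal N>m\}=1-Q$ over $m$, using (13) and (14). ∎

**Remarks.** (i) At a fixed lag, false alarms come about equally from each dyadic range of $d$ between $1$ and $b^2$. Integer knots lose the ranges below $b$. The formula for continuous knots therefore overstates their false alarm rate by a factor that tends, slowly, to two.

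(ii) Suppose $|\rho|<1$ and $Y_0$ is fixed. Part (c) remains true when $\rho$ and the error variance are replaced by global estimators with errors $o_p(1/\log m)$. Indeed, estimating $\rho$ adds $(\rho-\hat\rho)\tilde Z$ to $Z$, where $\tilde Z$ is the same contrast applied to the $Y_{u-1}$. This contrast is normal with bounded mean and variance. There are at most $m^2$ integer pairs, and every other contrast combines two of theirs with coefficients in $[0,1]$. So $\max|\tilde Z|=O_p((\log m)^{1/2})$, and the two substitutions change $\max Z^2$ by $o_p(1)$.

## 5. Discussion.

We have obtained one approximation for Seq that covers short and long lags, discrete and continuous knots, and both small and moderate false positive probabilities. For numerical work $\Lambda$ should be preferred to the Corollary, whose error decreases only logarithmically.

The proofs depend on normal errors and on the independent increments in (3). They do not cover the statistic MS of Fang and Siegmund, in which both ends of the background interval move, or a variance estimated separately on each interval.

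## Appendix A: The Upper Estimate.

We bound the terms of Proposition 4. Let $B_0$ be a large constant and $n=d/B$, so that $\mu^2n\asymp B$.

*One-sided probabilities.* Suppose $B\ge B_0$. Given $Z(t,T)=b$, each of the two sequences $Z(t,T\pm j)$ is a Gaussian autoregression. Its successive correlations are $r_j=e^{-\beta_j}$, where $\beta_j=\beta(t,T+j-1)$ or $\beta(t,T-j)$. If $S_j$ is the sum of its standardized innovations, then $Z(t,T\pm j)<b$ exactly when
$$\sum_{i\le j}k_i(S_i-S_{i-1}-\mu_i)<0,\qquad k_i=\frac{(1-r_i^2)^{1/2}}{r_1\cdots r_i},\qquad\mu_i=b\tanh^{1/2}(\beta_i/2).$$
For $1\le i\le n$, (3) gives $\beta_i=O(1/d)$ and $\beta_{i+1}/\beta_i=1+O(1/d)$. So (6) applies, and $\mu_i=\mu[1+O(1/B)]$.

Take $\tau$ from Proposition 3(c), with $\varepsilon=1$. For $j\le\min(n,\tau)$, the displayed inequality implies $S_j<j\mu(1+C/B)$. Let $k$ be the number of values $T'$ in the definition of $p^\pm$. Proposition 3 now gives
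$$p^\pm(b)\le(1+C/B)q(\mu)\ \text{ if }k\ge\lfloor n\rfloor,\qquad p^\pm(b)\le C[q(\mu)+(k+1)^{-1/2}]\ \text{ for all }k.\tag{A.1}$$

*Regular pairs.* Call $(t,T)$ regular if $B\ge B_0$ and $k\ge\lfloor n\rfloor$ on both sides. Applying (A.1) at the level $x\ge b$, with Proposition 3(a), gives
$$p^-(x)p^+(x)\le(1+C/B)(x/b)^2\kappa.$$
The factor $\Phi$ in (8) decreases in $x$, so weighting by $(x/b)^2$ increases the integral by at most a factor $1+C/b^2$. Hence $\mathbb P(D\cap M)\le(1+C/B)G\kappa$. By (11), the regular pairs obey the bound of Lemma A.

*Other pairs.* Fix $t$ and an interval $I\subset I(t)$. Correlations lie in $[0,1]$, so $p^-p^+$ increases in $x$. Therefore
$$\bar\Phi(x)\sum_{T\in I}p^-(x)p^+(x)\le\mathbb P\{\max_{T\in I}Z(t,T)\ge x\}\le C\bar\Phi(x)\Big(1+x^2\sum_{T\in I}\beta\Big).$$
The last step applies Lévy's inequality on pieces where $\log\sigma(t,T)$ varies by at most $x^{-2}$. The factor $\Phi$ in (8) increases in $\theta$, so
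$$\sum_{T\in I}\mathbb P(D\cap M)\le C\varphi(b)\,\big(\max_I\theta\big)\min\Big(|I|,\,1+b^2\sum_I\beta\Big).\tag{A.2}$$

The values of $T$ with $B<B_0$ have $\sum\beta\le C/b^2$ and $\ell\asymp t$. Summed over $t$, they contribute at most $C\varphi(b)\log(m/m_0)\le C\varphi(b)b\log(2+N/n_*)$.

Every other irregular $T$ satisfies $|T-T_e|+1\le n\le d/B_0$ for an endpoint $T_e$ of $I(t)$. Thus $d,\ell,\beta,B$ are comparable at $T$ and at $T_e$. By (A.2), the contribution for given $t$ and $T_e$ is at most
$$C\varphi(b)(\delta_t/\ell)\min(d/B,B),$$
evaluated at $T_e$. There are two cases.

If $T_e$ is an endpoint of $\mathcal I$, split the sum over $t$ at $T_e/2$. It is at most
$$C\varphi(b)\Big[b+\int_{n_0}^{n_0+N}\min(y/b,b)\frac{dy}y\Big]\le C\varphi(b)\,b\log(2+N/n_*).$$
Otherwise $T_e=\lceil t^+\rceil+n_0$, so $d\asymp\ell\asymp n_0$ and $B\asymp b$. These knots have $\sum\delta_t\le|\mathcal I|+3\delta$, and they contribute at most $C\varphi(b)(1+b|\mathcal I|/n_*)$.

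*The terms $\pi_T$.* If $n_0\le b^2$, the bound $\pi_T\le\varphi(b)/b$ suffices. It also suffices for the last element of $\mathcal I$.

In the remaining case put $r=e^{-\beta(t_T,T)}$ and $s=(1-r^2)^{1/2}\asymp n_0^{-1/2}$. On $(-\infty,b)$, compare the density of $Z(t_T,T+1)$ given $Z(t_T,T)=x\ge b$ with its density given $Z(t_T,T)=b$. Since $b(1-r)/s\le C$, the ratio is at most $\exp(Cv-v^2/2)$, where $v=r(x-b)/s$. By the Markov property,
$$\pi_T\le C\varphi(b)n_0^{-1/2}p^+(b).$$
Now use (A.1). We have $q(\mu)\le Cbn_0^{-1/2}$, and only $O(n_0/b)$ values of $T$ have $k<\lfloor n\rfloor$. Hence $\sum\pi_T\le C\varphi(b)(1+b|\mathcal I|/n_*)$. This proves Lemma A. ∎

## Appendix B: The Lower Estimate.

If $B<B_0$, take $E(t,T)$ empty. Otherwise use the coordinates (4). Fix a small constant $a_0\le1/40$, and let $a_1=\min(z_{t^+},a_0)$. Call $T'$ *near* if $|z_{T'}-1|\le a_0$. Let $E(t,T)$ be the event that

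- $Z(t,T)\ge b$;
- $Z(t,T')<Z(t,T)$ for every near $T'\ne T$;
- $Z(s,T')<b$ for every near $T'$ and every real $s$ with $a_1\le z_s\le a_0$.

The disjointness asserted in Lemma B follows from Proposition 2(d), applied at the pair with the smaller knot.

*Conditioning.* Take $e_1,e_2,\vartheta$ from Proposition 2(c) with $a=a_1$. Put $X=\langle e_1,w\rangle$, $Y=\langle e_2,w\rangle$ and $y_0=b\tan(\vartheta/2)$. We condition on
$$D_1=\{X\ge b>X\cos\vartheta+Y\sin\vartheta\}=\{0\le X-b<(y_0-Y)\tan\vartheta\}.$$
Either $D_1=D$, or $\vartheta\asymp1$ and $\mathbb P(D_1)\ge(1-C/b)\bar\Phi(b)$. In both cases $\mathbb P(D_1)\ge(1-C/b)G$.

The probability $\mathbb P(D_1\mid Y=y)$ is an increasing concave function of $(y_0-y)^+$ that vanishes at zero. Comparison with $y=-1$ shows that, given $D_1$, the density of $Y$ is at most $C(1+|y|)\varphi(y)$. Given $D_1$ and $Y$, the variable $b(X-b)$ is stochastically smaller than a standard exponential.

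Represent the noise as
$$w=\tilde w+X'e_1+Y'e_2,\qquad X'=X-\langle e_1,\tilde w\rangle,\qquad Y'=Y-\langle e_2,\tilde w\rangle,$$
where $\tilde w$ is a standard normal sequence independent of $(X,Y)$. Let $n=d/B$ and $J=\lfloor n\rfloor$. The *window* $T-J<u\le T+J$, which may be empty, carries the two independent walks
$$S_j^+=\sum_{i=1}^j\tilde w_{T+i},\qquad S_j^-=-\sum_{i=0}^{j-1}\tilde w_{T-i},\qquad j\le J.$$
Let $w^o$ be $\tilde w$ with the window coordinates set to zero.

Fix a small constant $\varepsilon>0$, put $u_1=\lfloor t\rfloor+1$, and define
$$\begin{aligned}\Xi={}&1+b(X-b)+|Y|+|\langle e_1,w^o\rangle|+|\langle e_2,w^o\rangle|+|w^o_{u_1}|\\&+\sup_{a\ge0}\Big|\sum_{a<z_u\le1}\omega_u^{1/2}w_u^o\Big|+b\sup_{0\le a\le a_0}\Big\{\Big|\sum_{z_{u_1}<z_u\le a}\omega_u^{1/2}w_u^o\Big|-\varepsilon ba\Big\}.\end{aligned}$$
This variable is independent of the window. The last sum has variance at most $9a/4$, and a Brownian motion ever crosses the line $x+yv$, $v\ge0$, with probability $e^{-2xy}$. So, given $D_1$ and $Y$, the variable $\Xi-|Y|$ has a uniformly exponential tail. It follows that
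$$\mathbb P\{\Xi\ge k\mid D_1\}\le Ce^{-ck},\qquad\mathbb P\{y_0-Y\le r,\ \Xi\ge k\mid D_1\}\le Cre^{-ck}.\tag{B.1}$$

*Two regularity events.* Let $R=\{|S_j^\pm|\le\varepsilon\mu n,\ j\le J\}$. In the window $z_u=1+O(n/d)$. Let $f$ be affine with bounded coefficients. On $R$, summation by parts bounds $\sum f(z_u)\omega_u^{1/2}\tilde w_u$ over either half of the window, in absolute value, by
$$C\varepsilon\omega_T^{1/2}\mu n\le C\varepsilon bn\omega_T\le C\varepsilon.\tag{B.2}$$
In particular $|X'-b|+|Y'|\le C\Xi$.

Write $\sum'$ for summation over $\min(T,T')<u\le\max(T,T')$, and let $\Omega=\sum'\omega_u$. Let $R'$ be the event that $|\sum'\omega_u^{1/2}w_u^o|\le\varepsilon b\Omega$ for all near $T'$. The sum vanishes unless $|T'-T|>J$, and then $\Omega\ge cn\omega_T$. The line crossing formula shows that $R'$ fails with probability at most $Ce^{-c\mu^2n}$.

We work on $R\cap R'\cap\{\Xi\le c_0B\}$. The small constant $c_0$ is chosen after the constants $C_1,C_2$ below. Put $F_x(a,T')=V_a(T')-x\sigma_a(T')$ and $F(a)=F_b(a,T)$.

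*Moving the knot.* By (B.2) and the definition of $\Xi$, the part of $V_a(T)$ due to $\tilde w+Y'e_2$ is $O(\Xi)$ on $[0,a_0]$, and so is its derivative in $a$. With Proposition 2(c) this gives
$$F(a)\le F(0)+C\Xi a-cba^2,\qquad F(0)\le C\Xi/b.\tag{B.3}$$
Thus $F(a)\le-cba^2$ for $a_*\le a\le a_0$, where $a_*=C_1\Xi/b<a_0$ and $C_1$ is large.

Suppose $a_1\le a_*$, so that $a_1=z_{t^+}$. We must also treat $[a_1,a_*]$. The definition of $D_1$ gives
$$F(a_1)<0,\qquad\frac{F(a_1)-F(0)}{a_1}\le-c(y_0-Y).$$
Up to an additive constant, the derivative of $V_a(T)$ is $U(a)=\sum_{0<z_u\le a}\omega_u^{1/2}w_u$. For $0<z_u\le a_*$ we have $|w_u-\tilde w_u|\le C\Xi\omega_u^{1/2}$. Also $\omega_{u_1}\le C/\ell$. Hence, for $a\le a_*$,
$$\sup_{a'\le a}|U(a')|\le\varepsilon ba+C\Xi^2/b+C\Xi\ell^{-1/2}1\{a\ge z_{u_1}\}.$$
By Proposition 2(b), for $a_1<a\le a_*$ and $\varepsilon$ small,
$$\frac{F(a)-F(a_1)}{a-a_1}-\frac{F(a_1)-F(0)}{a_1}\le2\sup_{a'\le a}|U(a')|-cba\le C\Xi^3(b^{-1}+\psi).$$
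The last step uses $\max(z_{u_1},a_1)\asymp(u_1-t+\delta_t)/\ell$ and the inequality $(C\Xi-cv)^+\le C'\Xi^3/(1+v^2)$ for $v\ge0$.

Consequently, for a large constant $C_3$, the condition
$$y_0-Y>C_3\Xi^3(b^{-1}+\psi)\tag{B.4}$$
implies
$$F(a)\le F(a_1)-c(y_0-Y)(a-a_1)<0,\qquad a_1\le a\le a_*.\tag{B.5}$$
Summing (B.1) over integers $k$ shows that (B.4) fails with conditional probability at most $C(b^{-1}+\psi)$.

*Moving the endpoint.* Let $x\in\{b,X\}$, $0\le a\le a_0$ and $h_u=(z_u-a)\omega_u^{1/2}$. We have the exact identity
$$F_x(a,u)-F_x(a,u-1)=h_u\Big[w_u-\frac{xh_u}{\sigma_a(u)+\sigma_a(u-1)}\Big].\tag{B.6}$$
Put $g_u=b\omega_u^{1/2}/(2\sigma_0(T))$. For $u$ in the range of $\sum'$, the subtracted term is $g_u$, up to relative error $O(a+\Xi/b+|z_{T'}-1|)$. With the same error, $w_u-\tilde w_u$ is $2g_u$ for $u\le T$. For $u>T$ it is zero. So for near $T'=T\pm j$,
$$F_x(a,T')-F_x(a,T)={\sum}'h_u\big\{\pm\tilde w_u-g_u[1+O(a+\Xi/b+|z_{T'}-1|)]\big\}.\tag{B.7}$$

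If $j>J$, the drift in (B.7) is at most $-cb\Omega$. By (B.2), $R'$ and summation by parts, the noise is at most $C\varepsilon b\Omega$. So (B.7) is at most $-cb\Omega<0$.

If $1\le j\le J$, then $g_u=\mu[1+O(n/d)]$, and (6) turns (B.7) into
$$h\{S_j^\pm-j\mu[1+O(a+\Xi/b+n/d)]\},\qquad h\asymp\omega_T^{1/2}.\tag{B.8}$$
Recall that $n/d=1/B$. For $C_2$ large relative to $C_1$, let
$$A=\{S_j^\pm<j\mu(1-C_2\Xi/B),\ 1\le j\le J\}.$$
On $A$, (B.8) is negative for $a\le a_*$. For $a_*\le a\le a_0$ it is at most $C\omega_T^{1/2}\mu na\le Ca$, which is less than $-F(a)$ when $C_1$ is large.

*Conclusion.* The choice $x=X$, $a=0$ gives the second requirement of $E(t,T)$, and $x=b$ gives the third. Thus $E(t,T)$ occurs if $D_1,R,R',A$, (B.4) and $\Xi\le c_0B$ all hold. Given $X,Y,w^o$ with $\Xi\le c_0B$, Proposition 3(a) and (c) show that $A\cap R$ has probability at least
$$\big[q(\mu)(1-C_2\Xi/B-Ce^{-cB})\big]^2\ge\kappa(1-C\Xi/B).$$
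The other conditions do not involve the window. Integrating and using (B.1) proves Lemma B. ∎

## Appendix C: The Second Order Term.

Under the hypotheses of Theorem 2 we have $t,d,\ell\asymp b^2$, $\mu\asymp1$ and $\psi\le C/b$. Take $\delta=2^{-k}$. All estimates will be uniform in $k$, which finally tends to infinity.

Put $L=(\log b)^2$ and repeat the construction of Appendix B with $n=L$. The events $R$, $R'$ and $\{\Xi\le L\}$ now fail with conditional probability $O(e^{-cL})$, and we work on their intersection. The bound (B.2) becomes $O(L/b)$.

*Interior terms.* Pairs with $T$ within $J$ of an end of $I(t)$ have $\sum G=O(L\varphi(b))$ and may be discarded. For the others, Proposition 2(c) gives, for $u\le T$ in the window,
$$e_1(u)=(2\mu/b)[1+O(L/b^2)],\qquad e_2(u)/e_1(u)=3^{-1/2}+O(L/b^2).$$
Inserting these in (B.6) sharpens (B.8) to
$$h\{S_j^\pm-j\mu[1+\eta^\pm+O(a+L/b^2)]\},\tag{C.1}$$
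where
$$\eta^+=0,\qquad\eta^-=\frac2b\Big[\frac{Y-\langle e_2,w^o\rangle}{\sqrt3}-\langle e_1,w^o\rangle\Big].$$
Let $A[r]=\{S_j^\pm<j\mu(1+\eta^\pm-r),\ 1\le j\le J\}$. The function $q$ is smooth on $(0,\infty)$. So by Proposition 3(b), for $r=O(L/b)$,
$$\mathbb P(A[r]\mid X,Y,w^o)=\kappa+\mu q(\mu)q'(\mu)\eta^-+O(|r|+L^2/b^2).\tag{C.2}$$
By (C.1), $M$ implies $A[-CL/b^2]$.

Conversely, suppose that $A[CL/b^2]$ and (B.4) hold. Put $\zeta=[b-Z(t^+,T)]/\sin\theta\le y_0-Y$. Then (B.5) gives $F(a)\le-c\zeta a$ on $[a_1,a_*]$, while (C.1) is at most $CaL/b$. Hence $E(t,T)$ occurs if $\zeta>C'L/b$, for a large constant $C'$. It also occurs if $A[C'L/b]$ holds, since (C.1) is then negative for $a\le a_*$.

Since $G\asymp\varphi(b)\theta$, direct integration over $D$ gives
$$\mathbb P\{\zeta\le r\mid D\}\le Cr,\qquad\mathbb P\{y_0-Y\le r\mid D\}\le Cr^2.$$
Thus (B.4) fails with conditional probability $O(L^6/b^2)$. By (C.2), the probability that $A[CL/b^2]$ holds while both alternatives fail is $O(L/b)\cdot O(L/b)$. It follows that $\mathbb P(D\cap M)$ is at most, and $\mathbb PE(t,T)$ is at least,
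$$G\Big\{\kappa+\frac{2\mu q(\mu)q'(\mu)}{\sqrt3\,b}\,\mathbb E(Y\mid D)+O(L^6/b^2)\Big\}.\tag{C.3}$$

As $\delta\to0$, the conditional density of $-Y$ tends to $ye^{-y^2/2}$ on $y>0$, so $\mathbb E(Y\mid D)\to-(\pi/2)^{1/2}$. In the second term of (C.3) we may use the leading terms of (5), for which $\partial\log\mu/\partial t=1/(2\ell)$. The integral over $t$ then becomes an integral of $qq'\,d\mu$. So twice the sum of (C.3) is, in the limit,
$$\Lambda-\frac{\varphi(b)}b\sum_T[\kappa(T-n_0,T)-\kappa(m_0,T)]+O(L^6\varphi(b)).\tag{C.4}$$

*Boundary terms.* Let $t=t_T=T-n_0$ with $T\le m-J$. The other values of $T$ contribute $O(L\varphi(b)/b)$. Let $E'(T)$ be the event that $Z(t,T)\ge b$ and that $Z(s,T')<b$ for all admissible pairs with $0\le z_s\le a_0$ and near $T'>T$. For $T'=T+j$, admissibility forces $a=z_s\le Cj/b^2$.

Use the same representation of $w$, conditioned only on $X=b+x/b$. We may assume $0\le x\le cL$ with $c$ small. For $j>J$, (B.3) and (B.7) give
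$$F_b(a,T+j)\le Cx/b+CLj/b^2-cj/b<0.$$
For $j\le J$, (B.3) and (C.1) give
$$bF_b(a,T+j)/\sigma_0(T)\le x+2\mu(S_j^+-j\mu)+O(L^2/b),$$
with equality up to the same error when $a=0$. Hence both $\pi_T$ and $\mathbb PE'(T)$ equal
$$\frac{\varphi(b)}b\Big[\int_0^\infty e^{-x}\,\mathbb P\Big\{\max_{j\ge1}2\mu(S_j-j\mu)<-x\Big\}dx+O(L^2/b)\Big].$$
The integral equals $2\mu^2\nu(2\mu)=\kappa(T-n_0,T)$. This is the renewal identity behind (2); see Siegmund (1985, Chapter VIII; 1988).

Adding twice these boundary terms to (C.4) gives the expression in Theorem 2. By (7) it is an upper bound for $Q$. The events $E$ and $E'$, taken together, retain the disjointness property of Lemma B. So (12), applied to the whole range as a single block, gives the matching lower bound. ∎

## References

Adler, R. J. and Taylor, J. E. (2007). *Random Fields and Geometry*. Springer.

Brown, R. L., Durbin, J. and Evans, J. M. (1975). Techniques for testing the constancy of regression relationships over time. *J. Roy. Statist. Soc. B* **37**, 149–192.

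Cao, Y., Xie, Y. and Gebraeel, N. (2015). Multi-sensor slope change detection. arXiv:1509.00114.

Chan, H. P. and Lai, T. L. (2006). Maxima of asymptotically Gaussian random fields and moderate deviation approximations to boundary crossing probabilities of sums of random variables with multidimensional indices. *Ann. Probab.* **34**, 80–121.

Davies, R. B. (1987). Hypothesis testing when a nuisance parameter is present only under the alternative. *Biometrika* **74**, 33–43.

Fang, X., Li, J. and Siegmund, D. (2020). Segmentation and estimation of change-point models: false positive control and confidence regions. *Ann. Statist.* **48**, 1615–1647.

Fang, X. and Siegmund, D. (2020). Detection and estimation of local signals. arXiv:2004.08159.

Jarušková, D. (2011). Detection of transient change in mean – a linear behavior inside epidemic interval. *Kybernetika* **47**, 866–879.

Knowles, M. and Siegmund, D. (1989). On Hotelling's approach to testing for a nonlinear parameter in regression. *Int. Statist. Rev.* **57**, 205–220.

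Owen, D. B. (1956). Tables for computing bivariate normal probabilities. *Ann. Math. Statist.* **27**, 1075–1090.

Piterbarg, V. I. (1996). *Asymptotic Methods in the Theory of Gaussian Processes and Fields*. American Mathematical Society.

Pitt, L. D. (1982). Positively correlated normal variables are associated. *Ann. Probab.* **10**, 496–499.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* **48**, 139–145.

Siegmund, D. (1985). *Sequential Analysis: Tests and Confidence Intervals*. Springer.

Siegmund, D. (1988). Approximate tail probabilities for the maxima of some random fields. *Ann. Probab.* **16**, 487–501.

Siegmund, D. and Venkatraman, E. S. (1995). Using the generalized likelihood ratio statistic for sequential detection of a change-point. *Ann. Statist.* **23**, 255–271.

Siegmund, D. and Yakir, B. (2000). Tail probabilities for the null distribution of scanning statistics. *Bernoulli* **6**, 191–213.

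Woodroofe, M. (1976). Frequentist properties of Bayesian sequential tests. *Biometrika* **63**, 101–110.
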